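# The Square-Root Gap Is a Computational Limit in Appointment Scheduling with Patient Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the appointment scheduling model of Feldman, Liu, Topaloglu and Ziya (2014), in which a clinic with daily capacity $C$ decides each morning which appointment days to offer. A static policy is known to come within $O(\sqrt C)$ of the optimal profit per day. We show that efficient algorithms cannot improve the exponent in this guarantee. Our results take the scheduling window as part of the input and hold for any fixed overtime cost above the revenue per patient. Under the multinomial logit model, it is strongly NP-hard to estimate the optimal profit within $C^{1/2-\epsilon}$ for any $\epsilon>0$, even without cancellations. Under the nested logit, Markov chain and disjoint-segment mixed logit models, the exponential time hypothesis rules out polynomial-time estimates within $c\sqrt C$. This holds for a constant $c>0$ and every sufficiently large fixed $C$, even without cancellations or no-shows. For these three models, the static guarantee is thus the best possible up to a constant factor. Under the randomized versions of the same hypotheses, the lower bounds also apply to efficient policies evaluated over polynomially many days. All of our instances have stationary Poisson demand.

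## 1 Introduction

A clinic that lets patients choose their appointment days must still keep its daily workload close to capacity. Feldman et al. (2014) model this tradeoff as a Markov decision process. Each morning, the clinic decides which days in a rolling window to offer, and patients choose among them according to the multinomial logit model. The authors show that a static policy, which ignores the calendar, has an optimality gap of the order of the square root of the size of the clinic. They improve on this policy with a dynamic heuristic, and they ask whether the approach remains tractable under richer choice models.

This work leaves open how close to optimal a tractable dynamic policy can be. There are grounds for optimism. In several revenue management problems, efficient dynamic policies turn a square-root gap into a bounded one. The scheduling problem also has unusually little structure in which to hide a hard problem. All days have the same capacity and demand, each patient uses a single day, and the deterministic relaxation is a linear program with one capacity constraint.

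We show that the square-root gap is nevertheless the limit of efficient computation. Let $C$ be the daily capacity and $\tau$ the length of the scheduling window, which is part of the input. We fix any overtime cost that exceeds the revenue per patient.

Our first result concerns the original multinomial logit model. It is strongly NP-hard to estimate the optimal profit per day within $\sqrt C/\tau^{30}$, even with no cancellations and only two distinct show-up probabilities. The capacity can be an arbitrarily large power of $\tau$. Therefore, unless P = NP, no polynomial-time algorithm has error $\mathrm{poly}(\tau)\,C^{1/2-\epsilon}$, and there is no fully polynomial approximation scheme.

Our second result concerns the nested logit model, the Markov chain model, and mixtures of logit segments with disjoint consideration sets. For each of them, a static policy with gap $O(\sqrt C)$ can be computed efficiently. Under the exponential time hypothesis, no polynomial-time algorithm estimates the optimal profit within $c\sqrt C$, where $c>0$ is a constant and $C$ is any sufficiently large fixed capacity. The instances have neither cancellations nor no-shows. So the best error attainable in polynomial time is $\Theta(\sqrt C)$, and there is no polynomial-time approximation scheme.

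Both results have the same source. Fluctuations in advance bookings can be corrected later, but fluctuations in same-day bookings cannot. A day that relies on $z$ same-day patients incurs a cost proportional to $\sqrt z$. Since this cost is concave, the clinic gains by concentrating its same-day patients on some of the days. Good policies therefore treat identical days differently, and choosing the pattern is a hard combinatorial problem.

Section 2 discusses related work, and Section 3 gives the model and the static guarantee. Section 4 relates the dynamic problem to a deterministic one. Sections 5 and 6 prove the two main results. Section 7 extends them to the performance of policies and to offers that change after every request. Section 8 concludes.

## 2 Literature Review

Multi-day scheduling is often approached through heuristics for high-dimensional dynamic programs; see Patrick et al. (2008) and Liu et al. (2010). Truong (2015) finds an optimal policy for a model with two demand classes and no patient choice. Gallego et al. (2015) and Wang et al. (2018) give constant-factor and asymptotic guarantees for finite-horizon models with preferences. Their upper limits on performance are relative to a clairvoyant benchmark, whereas we compare with the optimal dynamic policy. Jasin and Kumar (2012) and Freund and Zhao (2023) obtain bounded losses in related revenue management models. To our knowledge, no hardness result has been published for the dynamic problem of Feldman et al. (2014).

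The closest hardness result is by Papadimitriou et al. (2021), who show that the optimal online policy for stochastic bipartite matching is PSPACE-hard to approximate within some constant. Their construction gives different roles to different resources and arrival times, and it uses unit capacities. In our problem, all resources and arrival times are identical, and we need a gap of order $\sqrt C$ at large capacities. Recent hardness results for other long-run problems include Yan and Varma (2026) for matching with impatient agents and Kleinberg and Mishra (2026) for pinwheel scheduling. Orlin (1981) and Aharonov and Irani (2022) study the complexity of general periodic and translation-invariant problems.

We borrow several tools. The embedding of a graph in a circulant graph is due to Codenotti et al. (1998). In Section 6, we read the coefficients of a polynomial through its discrete derivatives, which is the decoding rule of Reed (1954) and an example of local decoding in the sense of Katz and Trevisan (2000). Briët et al. (2019) relate such codes to Cayley hypergraphs. Our treatment of negated variables is a form of the folding technique of Bellare et al. (1998).

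## 3 Model Primitives

The number of requests on each day is Poisson with mean $\lambda$. An appointment $j$ days into the future has *lag* $j\in\mathcal T=\{0,\dots,\tau\}$. Each morning, the clinic picks a distribution over subsets of $\mathcal T$. Each patient is offered an independent draw $S$ from this distribution. She books lag $j\in S$ with probability $P_j(S)$ and otherwise leaves.

Under the multinomial logit model, $P_j(S)=v_j/(1+\sum_{k\in S}v_k)$. All of our choice models are *regular*, meaning that $P_j(S)\ge P_j(S')$ whenever $j\in S\subseteq S'$.

A booking with lag $j$ survives cancellation with probability $\bar r_j$. If it survives, then the patient shows up with probability $s_j$. The profit on a day is the number of patients who show up, less a cost of $\theta$ for each surviving booking above the integer capacity $C$. **Throughout the paper, $\theta>1$ is a fixed rational number.** Constants in $O(\cdot)$ depend only on $\theta$, except in bounds on running times and instance sizes.

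It is convenient to work with booking rates. Let
$$\mathcal X=\operatorname{conv}\{(\lambda P_j(S))_{j\in\mathcal T}:S\subseteq\mathcal T\}.$$
On day $t\ge1$, a policy picks $x(t)\in\mathcal X$ using past bookings, past cancellations and private randomness. Given this choice, the numbers $N_j(t)$ of bookings at the different lags are independent and Poisson with means $x_j(t)$. The calendar starts empty, so we set $x(t)=0$ for $t\le 0$.

Let $V_T$ be the optimal expected profit per day over the first $T$ days. Let $V^*$ be the supremum, over all policies, of the upper limit of the expected profit per day. The next lemma collects basic facts and is proved in the appendix.

**Lemma 1.** *Under a regular choice model, $0\le x'\le x\in\mathcal X$ implies $x'\in\mathcal X$, and we have $V^*-\tau C/T\le V_T\le V^*\le C$. Under the multinomial logit model,*
$$\mathcal X=\Big\{x\ge0:\ x_j\le v_j\Big(\lambda-\sum_{k\in\mathcal T}x_k\Big)\text{ for all }j\Big\}.\tag{1}$$

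Our benchmark is the following additive form of the static guarantee of Feldman et al. (2014). The argument is theirs.

**Proposition 2.** *Under a regular choice model, let $x^*$ maximize $\sum_j\bar r_js_jx_j$ over $x\in\mathcal X$ subject to $\sum_j\bar r_jx_j\le C$. The policy that uses $x^*$ every day earns at least $V^*-\theta\sqrt{C/(2\pi)}$ per day.*

*Proof.* By Jensen's inequality, $V^*$ is at most the maximum over $\mathcal X$ of $\sum_j\bar r_js_jx_j-\theta[\sum_j\bar r_jx_j-C]^+$. Since $\theta>1$, scaling down a vector that violates the capacity constraint improves this objective. Hence $V^*\le\sum_j\bar r_js_jx^*_j$. The static policy collects this revenue. Its expected overtime is at most $\mathbb E[\mathsf{Pois}(C)-C]^+=C\,\mathbb P\{\mathsf{Pois}(C)=C\}\le\sqrt{C/(2\pi)}$. □

Linear optimization over $\mathcal X$ is an assortment problem. So $x^*$ can be computed in polynomial time, up to numerical precision, whenever the assortment problem can; see Grötschel et al. (1988). This covers all of our choice models; see Davis et al. (2014), Blanchet et al. (2016) and Feldman and Topaloglu (2017).

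We use the exponential time hypothesis (ETH) of Impagliazzo and Paturi (2001), which implies that 3SAT with $N$ variables cannot be solved in time $2^{o(N)}$.

## 4 Reduction to Deterministic Plans

In Sections 4 to 6, there are no cancellations, $s_0=1$, and $s_j=1-g$ for all $j\ge1$, where $g\in[0,1]$. For each day $d$, define
$$A_d=\sum_{j\ge1}N_j(d-j),\qquad D_d=A_d+N_0(d)-C,$$
$$a_d=\sum_{j\ge1}x_j(d-j),\qquad m_d=a_d+x_0(d).$$
Thus $A_d$ is the number of advance bookings and $D_d$ is the final imbalance. The quantities $a_d$ and $m_d$ are the planned advance load and the planned total load.

Let $\ell(D)=[-D]^++(\theta-1)[D]^+$. The expected profit on day $d$ is $C-\mathbb E\{\ell(D_d)+ga_d\}$. We write $\langle\xi\rangle=\frac1T\sum_{d=1}^T\mathbb E\,\xi_d$ for averages over a horizon $T$. The *loss* of a policy over this horizon is $J=\langle\ell(D)+ga\rangle$, and the optimal long-run loss is $J^*=C-V^*$. Terms $o(1)$ vanish as $T\to\infty$ for a fixed instance, uniformly over policies and sample paths.

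Let $Z$ be standard normal and define
$$\kappa=\min_c\mathbb E\,\ell(Z+c)>0,$$
with minimizer $c^*$. The function $\ell$ is positively homogeneous and $\theta$-Lipschitz. We use the normal approximation
$$\big|\mathbb E\,\psi(\mathsf{Pois}(x)-x)-\mathbb E\,\psi(\sqrt x\,Z)\big|=O(1),\tag{2}$$
which holds uniformly over $x\ge0$ and 1-Lipschitz functions $\psi$; see Peccati et al. (2010).

The next lemma shows that every policy pays for the square root of its same-day rate, and that a good policy keeps its planned loads near capacity.

**Lemma 3.** *For every policy and horizon,*
$$J\ge\big\langle\kappa\sqrt{x_0}+ga\big\rangle-O(1)\qquad\text{and}\qquad\langle|m-C|\rangle=O(J+\sqrt C).$$

*Proof.* Condition on everything that precedes the requests of day $d$. Then $A_d$ and $x_0(d)$ are fixed, so (2) gives $\mathbb E\,\ell(D_d)\ge\kappa\,\mathbb E\sqrt{x_0(d)}-O(1)$. This proves the first claim.

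Next, $D_d+C-m_d=\sum_{j\ge0}(N_j(d-j)-x_j(d-j))$ is a sum of martingale differences. Its second moment is $\mathbb E\,m_d\le C+\mathbb E|D_d|$. Therefore
$$\mathbb E|m_d-C|\le\mathbb E|D_d|+\sqrt{C+\mathbb E|D_d|}\le2\,\mathbb E|D_d|+\sqrt C.$$
The second claim follows because $|D|\le\ell(D)/\min\{1,\theta-1\}$. □

Conversely, the clinic can follow a periodic plan for its advance bookings and use same-day bookings to correct the fluctuations. Let $h=C^{2/3}$, and let $\operatorname{avg}$ denote the average over one period.

**Lemma 4.** *Let $\{x(t):t\in\mathbb Z\}$ be a deterministic periodic sequence in $\mathcal X$ with $m_d\ge C+h$ and $x_0(d)\ge2h$ for all $d$. Then*
$$J^*\le\operatorname{avg}\Big(\kappa\sqrt{[C-a_d]^+}+ga_d\Big)+O(C^{1/3}).$$

*Proof.* Fix a day $d>\tau$ and let $z=\max\{C-a_d,h\}$. The assumptions give $[z-h,z+h]\subseteq[0,x_0(d)]$. Use the planned advance rates for day $d$, scaled down if necessary so that they add up to $C-z$. On the morning of day $d$, compute $\xi=C-A_d+c^*\sqrt z$. Use its projection $\xi'$ onto $[0,x_0(d)]$ as the same-day rate. These decisions are feasible by Lemma 1.

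Since $A_d$ is Poisson with mean $C-z$, we have $\mathbb E(\xi-z)^2=O(C)$. Moreover,
$$|\xi-\xi'|\le(\xi-z)^2/h,\qquad|\sqrt{\xi'}-\sqrt z|\le\sqrt{|\xi-z|}.$$
Write $D_d=(N_0(d)-\xi')+(\xi'-\xi)+c^*\sqrt z$. Applying (2) conditionally on $A_d$, we obtain
$$\mathbb E\,\ell(D_d)\le\mathbb E\,\ell\big(\sqrt z\,(Z+c^*)\big)+O(C^{1/4}+C/h)=\kappa\sqrt z+O(C^{1/3}).$$
Finally, $\sqrt z\le\sqrt{[C-a_d]^+}+C^{1/3}$. □

As an illustration, take $g=0$ and suppose that same-day demand is ample, advance demand is $C/2$ per day, and each advance patient accepts two consecutive days. Spreading the advance patients evenly loses about $0.71\kappa\sqrt C$ per day. Sending all of them to even-numbered days loses about $0.5\kappa\sqrt C$. The choice of pattern thus matters on the same scale as the static guarantee.

## 5 Multinomial Logit Model

In this section, we prove our first main result.

**Theorem 5.** *Fix an integer $p\ge67$. Under the multinomial logit model, it is NP-hard to estimate $V^*$ within $\sqrt C/\tau^{30}$. This holds on instances with $C=\tau^{3p}$, no cancellations, $s_0=1$ and $s_1=\dots=s_\tau=1-C^{-1/3}$, in which every number is a ratio of integers bounded by a polynomial in $\tau$.*

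The idea is as follows. Same-day patients show up slightly more often than the others, so the clinic should always offer the current day. Closing the advance days diverts some patients to the current day. By concavity, the clinic would then like to offer either all of the advance days or none of them on each morning. It must also give every appointment day the right load. We show that it is hard to decide how well these two goals can be reconciled.

### 5.1 Deterministic Problem

We start from a packing problem. The proof of the next lemma is in the appendix.

**Lemma 6.** *Given $L$ in unary, a set $B\subseteq\mathbb Z_L$ and an integer $k$ with $2\le k|B|<L$, it is NP-hard to decide whether $B$ has $k$ pairwise disjoint translates.*

We call such translates a *packing*. We may assume that $L$ exceeds any constant that depends on $\theta$. Identify $B$ with a subset of $\{1,\dots,L\}$ and set
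$$R=L-k|B|,\quad M=4L^2,\quad w_j=M+\mathbf 1(j\in B),\quad W=\sum_{j=1}^Lw_j,\quad b=kM+1.$$
Note that $b\le W$, $ML\le W\le5L^3$ and $R+2\le L$.

A *schedule* is an array $y_j(t)\in[0,w_j]$, indexed by $1\le j\le L$ and $t\in\mathbb Z$. For a schedule, define
$$Y(t)=\sum_{j=1}^Ly_j(t),\qquad e_d=\Big|\sum_{j=1}^Ly_j(d-j)-b\Big|,\qquad\phi(Y)=Y(W-Y).$$
Here $e_d$ is the error in the load of day $d$, and $\phi(Y(t))$ measures how far the decision on day $t$ is from offering all or nothing.

**Lemma 7.** *(i) If a packing exists, then some $L$-periodic schedule has $e_d=0$ for all $d$ and $\operatorname{avg}\phi(Y)\le WR/L$.*

*(ii) If no packing exists, then every schedule satisfies*
$$\langle\phi(Y)\rangle\ge WR/L+M-W\langle e\rangle-o(1).$$

*Proof.* (i) Let $f$ be the $L$-periodic indicator of the $k$ shifts in the packing, and set $y_j(t)=w_jf(t)$. Days covered by a translate receive load $b$. The other $R$ days in each period receive $b-1$. Give each of them one more unit from a day $t$ with $f(t)=0$ among the $L$ preceding days, and do so periodically. Days with $f(t)=1$ have $\phi(Y(t))=0$. On the other days, the values $Y(t)$ add up to $R$ per period. The claim follows from $\phi(Y)\le WY$.

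(ii) Round the schedule by setting $f(t)=\mathbf 1(Y(t)\ge W/2)$. We first show that every interval $I$ of $L$ consecutive days satisfies
$$\sum_{d\in I}\Big|\sum_{j=1}^Lw_jf(d-j)-b\Big|\ge R+2.\tag{3}$$
Let $F_d=\sum_{j=1}^Lf(d-j)$ and $G_d=\sum_{j\in B}f(d-j)$. The term for day $d$ in (3) is $|M(F_d-k)+G_d-1|$. If $F_d\ne k$ for some $d\in I$, then this term alone is at least $M-L\ge R+2$.

Otherwise, the identity $F_{d+1}-F_d=f(d)-f(d-L)$ shows that all values of $f$ in (3) agree with an $L$-periodic sequence having $k$ ones per period. Then $G_d$ counts how many of $k$ translates of $B$ cover $d$. These translates are not disjoint, so at least $R+1$ days in $I$ have $G_d=0$. Hence
$$\sum_{d\in I}|G_d-1|=\sum_{d\in I}(G_d-1)+2\,|\{d\in I:G_d=0\}|\ge-R+2(R+1),$$
which proves (3).

Now define
$$c(t,I)=\sum_{j:\,t+j\in I}|y_j(t)-w_jf(t)|,\qquad\rho(t)=\min\{Y(t),\,W-Y(t),\,2L\}.$$
By (3) and the triangle inequality, $\sum_tc(t,I)+\sum_{d\in I}e_d\ge R+2$. Since $R+2\le L$, this remains true when we replace each $c(t,I)$ by $\min\{c(t,I),L\}$.

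For fixed $t$, we have $\sum_Ic(t,I)=L\min\{Y(t),W-Y(t)\}$, and fewer than $2L$ intervals contribute to the sum. Therefore $\sum_I\min\{c(t,I),L\}\le L\rho(t)$. Adding over the intervals in $[1,T]$ and dividing by $LT$ gives
$$\langle\rho\rangle+\langle e\rangle\ge(R+2)/L-o(1).$$
Finally, $\phi(Y(t))\ge\rho(t)(W-\rho(t))\ge W\rho(t)-M$ and $2W/L\ge2M$. These inequalities yield (ii). □

### 5.2 Scheduling Instance

Let $\tau=L$, and let $C\ge L^{200}$ be the cube of an integer. Define
$$\beta=W^{-5},\qquad u(Y)=\frac{1-\beta Y}{1+\beta},\qquad\bar Y=b-4\beta W^2,\qquad n=\frac{C}{\bar Y+u(\bar Y)}.$$
The instance has
$$\lambda=n/\beta,\qquad v_0=\beta,\qquad v_j=\beta w_j\ \text{ for }j\ge1,\qquad g=C^{-1/3}.$$
We have $C/(2W)\le n\le C$, and $u(Y)\ge1-2\beta W\ge1/2$ on $[0,W]$.

Write $x(t)=n\,y(t)$. By (1), the advance components of any feasible sequence form a schedule, and $y_0(t)\le u(Y(t))$. If $y_0(t)=u(Y(t))$, then feasibility amounts to $0\le y_j(t)\le w_j\,u(Y(t))$ for all $j\ge1$.

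When the current day is always offered, the costs in Section 4 lead to the concave function
$$\Gamma(Y)=\kappa\sqrt{n\,u(Y)}+gnY.$$
Let $\Lambda$ be the affine function that agrees with $\Gamma$ at $0$ and $W$, and let $U=\kappa\sqrt n\,\beta^2/8$. On $[0,W]$, we have $\Gamma''=-2U(1+O(\beta W))$. The error formula for linear interpolation gives
$$\Gamma(Y)=\Lambda(Y)+U\phi(Y)+O(U).\tag{4}$$
The choice $C\ge L^{200}$ ensures that
$$U=\Omega(\sqrt C\,L^{-31.5}),\quad C^{1/3}=O(U),\quad h/n\le\beta W,\quad gn/2\ge2\kappa\sqrt n+UW.\tag{5}$$
The slope of $\Lambda$ is $gn-O(\beta\sqrt n)$ and lies in $[gn/2,\,gn]$. We let $J_0=\Lambda(\bar Y)+UWR/L$.

### 5.3 Proof of Theorem 5

We show that $J^*\le J_0+O(U)$ if a packing exists, and that $J^*\ge J_0+UM-O(U)$ otherwise.

*A packing exists.* Let $\hat y$ be the schedule in Lemma 7(i), with daily totals $\hat Y(t)$. We adjust it so that every planned total load is exactly $C+h$. For an $L$-periodic vector $\alpha$ with entries in $[0,b]$, set $y_j(t)=\hat y_j(t)\,\alpha_{t+j}/b$. The advance load of day $d$ is then $n\alpha_d$. Consider the continuous map
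$$\alpha_d\ \mapsto\ \frac{C+h}{n}-u(Y(d))=\bar Y+\frac hn+u(\bar Y)-u(Y(d)).$$
By (5), its values are within $2\beta W$ of $\bar Y$, so they lie in $[b-6\beta W^2,\,b-2\beta W^2]\subseteq[0,b]$. Brouwer's theorem gives a fixed point, which we use from now on.

Set $y_0(t)=u(Y(t))$. The resulting plan is feasible because $y_j(t)\le w_j(1-2\beta W)\le w_j\,u(Y(t))$. It has $m_d=C+h$, $x_0(d)\ge n/2\ge2h$ and $C-a_d\le n\,u(Y(d))$. Since $\operatorname{avg}a=n\operatorname{avg}Y$, Lemma 4 gives
$$J^*\le\operatorname{avg}\Gamma(Y)+O(C^{1/3}).$$

The function $Y+u(Y)$ is affine with slope $1/(1+\beta)$. Averaging $m_d=C+h$ therefore gives $\operatorname{avg}Y=\bar Y+(1+\beta)h/n$, so $\operatorname{avg}\Lambda(Y)\le\Lambda(\bar Y)+2C^{1/3}$. Also, $|Y(t)-\hat Y(t)|\le6\beta W^3$ and $\phi$ is $W$-Lipschitz, so $\operatorname{avg}\phi(Y)\le WR/L+O(1)$. By (4) and (5), $J^*\le J_0+O(U)$.

*No packing exists.* Consider any policy and a large horizon $T$. We may assume that $J\le J_0+UM$. Since $\Lambda(\bar Y)\le\Gamma(\bar Y)\le\kappa\sqrt C+gC$, this implies $J=O(h)$. Lemma 3 then gives $\langle|m-C|\rangle=O(h)$.

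Let $\sigma(t)=u(Y(t))-y_0(t)\ge0$ measure the same-day demand that the policy turns away. We have $\langle a\rangle=n\langle Y\rangle-o(1)$, so $\langle m\rangle/n=\langle Y+u(Y)\rangle-\langle\sigma\rangle-o(1)$. It follows that
$$\langle Y\rangle\ge\bar Y+\langle\sigma\rangle-O(h/n).$$
Also, $\sqrt{u-\sigma}\ge\sqrt u-2\sigma$ whenever $u\ge1/2$ and $0\le\sigma\le u$. We combine these two facts with Lemma 3, (4), the bounds on the slope of $\Lambda$, and $gh=C^{1/3}=O(U)$. The result is
$$J\ge\Lambda(\bar Y)+\big(gn/2-2\kappa\sqrt n\big)\langle\sigma\rangle+U\langle\phi(Y)\rangle-O(U).\tag{6}$$

To bound the load errors, observe that
$$\frac{a_d}{n}-b=\frac{m_d-C}{n}+\sigma(d)+(\bar Y-b)+u(\bar Y)-u(Y(d)).$$
Thus $e_d\le|m_d-C|/n+\sigma(d)+5\beta W^2$. Applying Lemma 7(ii) on every sample path and taking expectations, we obtain
$$\langle\phi(Y)\rangle\ge WR/L+M-W\langle\sigma\rangle-O(1).$$
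We substitute this into (6). The coefficient of $\langle\sigma\rangle$ is nonnegative by (5), so $J\ge J_0+UM-O(U)$. The same bound follows for $J^*$.

For large $L$, the two cases are separated by
$$U(M-O(1))=\Omega(\sqrt C\,L^{-29.5})>4\sqrt C/\tau^{30}.$$
The threshold $J_0+UM/2$ can be computed to unit accuracy in polynomial time. So an estimate of $V^*$ within $\sqrt C/\tau^{30}$ decides the packing problem. With $C=L^{3p}$, all numerators and denominators in the instance are polynomially bounded. □

Since the proof works for every cube $C\ge\tau^{200}$, it has the following consequences.

**Corollary 8.** *The following hold under the multinomial logit model.*

*(i) For any fixed $K\ge0$ and $\epsilon>0$, it is strongly NP-hard to estimate $V^*$ within $\tau^KC^{1/2-\epsilon}$. There is no fully polynomial approximation scheme for $V^*$ unless P = NP.*

*(ii) Under ETH, there is a constant $K$ such that no algorithm running in time polynomial in $C$ and the input length estimates $V^*$ within $\sqrt C/(\log C)^K$.*

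*Proof.* For (i), choose $p$ with $3p\epsilon\ge K+30$, and recall that $V^*\le C$. For (ii), the reduction from 3SAT with $N$ variables has $\tau\le N^{c_1}$ for a constant $c_1$. Take $C=8^{\lceil\tau^{1/(2c_1)}\rceil}$ and $K=60c_1$. Then $(\log C)^K\ge\tau^{30}$, and the algorithm would solve 3SAT in time $2^{O(\sqrt N)}$. □

## 6 Richer Choice Models

We now match Proposition 2 up to a constant factor for three choice models.

- In the *nested logit model*, the lags are partitioned into nests. Let $V_k(S)$ be the total weight offered in nest $k$. An offered lag $j$ in this nest is chosen with probability $v_jV_k(S)^{\eta-1}/(1+\sum_lV_l(S)^\eta)$, where $\eta\in(0,1]$. Lags with zero weight are never chosen.
- In the *Markov chain model*, a patient moves among the lags according to a Markov chain until she finds an offered lag or leaves.
- In the *disjoint-segment mixed logit model*, each segment of patients follows its own multinomial logit model, and no lag has positive weight in two segments.

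**Theorem 9.** *For every integer $K\ge1$, there are constants $c>0$ and $C_0$, depending only on $K$ and $\theta$, with the following property. Fix $C\ge C_0$ and any of the three models above. Unless ETH fails, no algorithm that runs in time $\exp(O((\log n)^K))$ on inputs of length $n$ estimates $V^*$ within $c\sqrt C$. This holds on instances with no cancellations and no no-shows.*

The case $K=1$ covers polynomial-time algorithms. Since $V^*\le C$, it also rules out a polynomial-time approximation scheme.

The obstacle in the proof is stationarity. Suppose that we write a truth assignment on one stretch of the calendar, and let a group of patients test a clause. Then the group tests the intended variables on only a small fraction of its arrival days. To obtain a constant gap, we encode the assignment so that it can be read, through the same lags, from almost every day.

### 6.1 Deterministic Problem

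We use the PCP theorem of Arora et al. (1998) in the following form. There are a rational $\gamma_0>0$ and a polynomial-time map between 3CNF formulas that preserves satisfiability. It sends each unsatisfiable formula to one in which every assignment falsifies at least a fraction $\gamma_0$ of the clauses. We call formulas of the latter kind *far from satisfiable*.

For a set $H\subseteq\mathbb Z$ and a distribution $\mu$ over finite sets of integers, define
$$\operatorname{dens}(H)=\frac{|H\cap[1,T]|}{T},\qquad\operatorname{miss}(H)=\frac1T\sum_{t=1}^T\mathbb P_{G\sim\mu}\{(t+G)\cap H=\emptyset\}.$$

**Lemma 10.** *Fix an integer $r\ge1$ and $\delta>0$. Let $q=3\cdot2^r$ and $\gamma=\gamma_0/(2^{q+1}+4q)$. Given a 3CNF formula with at most $N$ variables and clauses, we can construct in time $2^{O(N^{1/r})}$ an integer $L$ and a distribution $\mu$ over nonempty subsets of $\{0,\dots,2L-1\}$ with at most $q$ elements. They satisfy $L=2^{O(N^{1/r})}$ and the following.*

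*(i) If the formula is satisfiable, then some $H$ contains exactly one of $t$ and $t+L$ for every $t$, and has $\operatorname{miss}(H)\le\delta+o(1)$.*

*(ii) If the formula is far from satisfiable, then every $H$ has*
$$\operatorname{miss}(H)+[\operatorname{dens}(H)-1/2]^+\ge\gamma-o(1).$$

*Proof.* Choose an even integer $p\ge3r/\delta$. Let $\nu=r\lceil N^{1/r}\rceil$ and $L=p^\nu$. Since $\binom\nu r\ge N$, we can name the variables by distinct $r$-element subsets $I$ of $\{0,\dots,\nu-1\}$. For $f:\mathbb Z\to\{0,1\}$, define the *reading* of variable $I$ on day $t$ as
$$\sum_{I'\subseteq I}f\Big(t+\sum_{i\in I'}p^i\Big)\pmod2.\tag{7}$$

The readings of the variables in a clause depend only on the values $f(t+i)$, where $i$ ranges over a set $\mathcal O\subseteq\{0,\dots,L-1\}$ of at most $q$ offsets. Call a pattern $\omega:\mathcal O\to\{0,1\}$ *bad* if the readings that it produces falsify the clause. Let $G_\omega=\{i+L\,\omega(i):i\in\mathcal O\}$.

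The distribution $\mu$ returns $\{0,L\}$ with probability $1/2$. Otherwise, it draws a uniform clause and a uniform pattern $\omega$ for that clause. It returns $G_\omega$ if $\omega$ is bad, and $\{0,L\}$ if not.

Let $f$ be the indicator of $H$. If $f(t+i+L)=1-f(t+i)$ for all $i\in\mathcal O$, then
$$(t+G_\omega)\cap H=\emptyset\iff f(t+i)=\omega(i)\ \text{ for all }i\in\mathcal O.\tag{8}$$

(i) Let $(z_I)$ be a satisfying assignment. Let $\chi_i(t)=\lfloor t/p^i\rfloor\bmod2$, which is the parity of digit $i$ of $t$ in base $p$. Define $H$ through
$$f(t)=\chi_\nu(t)+\sum_Iz_I\prod_{i\in I}\chi_i(t)\pmod2.$$
Then $f(t+L)=1-f(t)$, so no translate of $\{0,L\}$ is missed.

Suppose that no digit of $t$ indexed by $I$ equals $p-1$. The additions in (7) then cause no carries, and each one flips exactly the bits $\chi_i$ with $i\in I'$. Modulo 2, the sum over $I'$ cancels $\chi_\nu$ and every monomial other than the one indexed by $I$. So the reading equals $z_I$. All readings of a given clause are therefore correct, except on a fraction $3r/p\le\delta$ of the days. By (8), a set $G_\omega$ of that clause with $\omega$ bad can be missed only on those days.

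(ii) Let $\varphi$ be the fraction of days $t\in[1,T]$ with $f(t)=f(t+L)$. For bits $f$ and $f'$, we have $\mathbf 1(f=f')=2\cdot\mathbf 1(f=f'=0)+f+f'-1$. Hence
$$\varphi\le4\operatorname{miss}(H)+2[\operatorname{dens}(H)-1/2]^++o(1).$$
Whatever $f$ is, the readings on day $t$ form a truth assignment, so they falsify at least a fraction $\gamma_0$ of the clauses. The condition for (8) fails on at most a fraction $q\varphi+o(1)$ of the pairs of a day and a clause. For every remaining falsified pair, the actual pattern is bad and its set is missed. Thus
$$\operatorname{miss}(H)\ge2^{-q-1}(\gamma_0-q\varphi)-o(1).$$
The two inequalities together give (ii). □

### 6.2 Scheduling Instance

Let $G_1,\dots,G_{\bar k}$ be the sets in the support of $\mu$, and let $G_{\bar k+1}=\{0,\dots,2L-1\}$. We form disjoint groups of lags, each with its own demand.

| Group | Lags | Demand $\lambda_k$ |
|---|---|---|
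| $k=0$ | $\{0\}$ | $4C$ |
| $1\le k\le\bar k$ | $2Lk+G_k$ | $\mu(G_k)\,C/(2q)$ |
| $k=\bar k+1$ | $2Lk+G_k$ | $C/2-C/(2q)$ |

The total advance demand is $C/2$. We set $g=0$ and $\tau=2L(\bar k+2)$. The next lemma, proved in the appendix, shows that all three choice models can represent this demand.

**Lemma 11.** *For any fixed rational $\delta\in(0,1/2]$ and each of the three models, we can construct in time polynomial in $\tau$ an instance with the following properties. Every $x\in\mathcal X$ vanishes outside the groups and has total rate at most $\lambda_k$ in each group $k$. Conversely, $\mathcal X$ contains every $x\ge0$ that vanishes outside the groups and has total rate at most $(1-\delta)\lambda_k$ in each group $k$.*

### 6.3 Proof of Theorem 9

Given $r$, let $\zeta_0=\gamma/(7q)$ and $\delta=\zeta_0^2/4$. These constants do not depend on $C$ or on the formula.

*The formula is satisfiable.* Take the set $H$ in Lemma 10(i). It has period $2L$ and contains $L$ days per period. On each day, direct the rate $(1-\delta)\lambda_k$ of each group $1\le k\le\bar k$ to one of its lags that leads to a day in $H$, if there is one. Make these choices periodically. Each such group has at most $q$ lags, so no day receives more than $q\cdot C/(2q)=C/2$.

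Group $\bar k+1$ reaches every residue modulo $2L$ from every day. We can therefore divide its rate $(1-\delta)\lambda_{\bar k+1}$ among the residues as we wish. The total advance demand per period is $LC$, which equals the capacity of $H$ per period. So we can place all of this rate on $H$ while keeping $a_d\le C$ for all $d$.

The total load placed on $H$ per period is at least $(1-2\delta)LC$. Hence $C-a_d$ has average at most $2\delta C$ over the days in $H$. Set $x_0(d)=2C$. Lemma 4 and Jensen's inequality give
$$J^*\le\kappa\sqrt C\,\big(\tfrac12+\sqrt\delta\big)+O(C^{1/3})=\kappa\sqrt C\,\big(\tfrac12+\tfrac12\zeta_0\big)+O(C^{1/3}).\tag{9}$$

*The formula is far from satisfiable.* Consider any policy and a large horizon $T$. We may assume that $J\le\kappa\sqrt C$. Let $\alpha_d=a_d/C$. Since $\sqrt{x_0(d)}\ge\sqrt{[C-a_d]^+}-\sqrt{|m_d-C|}$, Lemma 3 gives
$$J\ge\kappa\sqrt C\,\big\langle\sqrt{[1-\alpha]^+}\big\rangle-O(C^{1/4}).\tag{10}$$

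Fix a sample path and let $H=\{d:\alpha_d\ge1/2\}$. Checking the ranges $[0,\frac12)$, $[\frac12,1]$ and $(1,\infty)$ separately, we find that
$$\sqrt{[1-\alpha_d]^+}\ge1-\alpha_d+\tfrac13\,|\alpha_d-\mathbf 1(d\in H)|.$$
Along this path, let $\bar\alpha$, $\Delta$ and $\frac12+\zeta$ be the averages over $d=1,\dots,T$ of $\alpha_d$, $|\alpha_d-\mathbf 1(d\in H)|$ and $\sqrt{[1-\alpha_d]^+}$, respectively. Then $\zeta\ge(\frac12-\bar\alpha)+\Delta/3$. Moreover, $\bar\alpha\le\frac12$ by Lemma 11. It follows that
$$\operatorname{dens}(H)\le\bar\alpha+\Delta\le\tfrac12+3\zeta,\qquad\frac1T\sum_{d\in H\cap[1,T]}\alpha_d\ge\bar\alpha-\Delta\ge\tfrac12-3\zeta.$$

A group sends no load to $H$ on a day when all of its lags miss $H$. So the last average is also at most $\frac12-\operatorname{miss}(H)/(2q)+o(1)$, and we get $\operatorname{miss}(H)\le6q\zeta+o(1)$. Lemma 10(ii) now yields $(6q+3)\zeta\ge\gamma-o(1)$. Thus $\zeta\ge\zeta_0-o(1)$ on every sample path. By (10),
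$$J^*\ge\kappa\sqrt C\,\big(\tfrac12+\zeta_0\big)-O(C^{1/4}).\tag{11}$$

For $C$ at least some constant $C_0$, the bounds (9) and (11) differ by at least $\kappa\zeta_0\sqrt C/3$. With $c=\kappa\zeta_0/7$, an estimate within $c\sqrt C$ distinguishes the two cases.

It remains to choose $r$. The PCP theorem maps a 3SAT instance with $N'$ variables to a formula of size $N\le(N')^{c_2}$, for an integer constant $c_2$. Take $r=2c_2K$. The scheduling instance has length $2^{O(N^{1/r})}$, so the supposed algorithm would solve 3SAT in time $2^{O(\sqrt{N'})}$. This contradicts ETH. □

## 7 Extensions

### 7.1 Performance of Efficient Policies

The theorems concern estimates of $V^*$, but they also limit the policies that a clinic can run. Call a policy *efficient* if it is a randomized algorithm that makes its first $T$ days of decisions in time polynomial in $T$, $C$, $\lambda$ and the input length. We say that it has *gap* $e$ if its expected profit per day over the first $T$ days is at least $V^*-e$, where $T$ is a fixed polynomial in $C$, $\lambda$ and the input length.

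We restrict the horizon because the long-run average would let a policy spend exponentially many days on an exhaustive search at no cost. By Lemma 1, a polynomial horizon is enough to approach $V^*$ when computation is unrestricted.

**Corollary 12.** *Under the multinomial logit model, no efficient policy has gap $C^{1/2-\epsilon}$ on all instances, for any $\epsilon>0$, unless NP $\subseteq$ BPP. Under each model in Theorem 9, with the constants for $K=1$ and any fixed $C\ge C_0$, no efficient policy has gap $c\sqrt C$ on all instances unless ETH fails for randomized algorithms.*

*Proof.* By Lemma 1, a policy with gap $e$ has expected $T$-day average profit in $[V^*-e,V^*]$. In our hard instances, $C$ and $\lambda$ are polynomial in $\tau$, and so is the second moment of the average profit. Polynomially many simulations therefore estimate its expectation within $e/2$ with high probability. Adding $e/2$ gives an estimate of $V^*$ within $e$, to which the reductions above apply. □

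### 7.2 Offers That Change after Every Request

An electronic booking system may revise its offer after each request. Suppose that the clinic observes requests and bookings as they occur. As in Feldman et al. (2014), it observes the cancellations of a day after the requests of that day. The next proposition, proved in the appendix, shows that the problem remains hard.

**Proposition 13.** *The hardness conclusions of Theorems 5 and 9 hold when the offer can change after every request, provided that cancellations are allowed. It is enough that each booking is canceled on the day that it is made with a common probability, which is part of the input and may be close to one.*

## 8 Conclusion

The deterministic relaxation of the appointment scheduling problem treats all days alike and is accurate to order $\sqrt C$. At the next order, the cost of same-day uncertainty is concave, and the clinic gains by treating days differently. We showed that this gain is hard to optimize. Under the multinomial logit model, no polynomial-time algorithm improves the exponent of the static guarantee unless P = NP. Under three richer choice models and ETH, none improves the guarantee by more than a constant factor, although their static problems are tractable.

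These are worst-case results. The instances have long scheduling windows and carefully chosen preferences, and the constant $c$ is very small. The results are therefore consistent with the good performance of dynamic heuristics in experiments. They show that a better guarantee has to rely on additional structure, such as a short window.

Two questions remain open. The first is whether an error of $\epsilon\sqrt C$ can be attained in polynomial time, for every fixed $\epsilon>0$, under the multinomial logit model. Our results do not exclude this. The second is whether the problem stays hard when the preference weights decrease with the appointment delay.

## A Appendix: Omitted Results

### A.1 Proof of Lemma 1

Let $\mathcal X'$ be the set of nonnegative vectors dominated by a point of $\mathcal X$. It is compact and convex, and it contains $\mathcal X$. For any vector $c$, the maximum of $c\cdot x$ over $\mathcal X'$ equals $\lambda\sum_j[c_j]^+P_j(S)$ for some $S$. By regularity, the set $S'=\{j\in S:c_j>0\}$ gives a value $\lambda\sum_jc_jP_j(S')$ that is at least as large. So $\mathcal X$ and $\mathcal X'$ have the same support function and are equal.

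The profit on any day is at most $C$ because $\theta>1$. To see that $V_T\le V^*$, repeat a $T$-day policy in consecutive blocks. Set the rates for appointments beyond the current block to zero, and simulate those bookings privately.

For the remaining inequality, consider any block of $T$ days under any policy. Its first $\tau$ days earn at most $\tau C$. We can reproduce the profit of its other days from an empty calendar, by privately simulating the earlier history and the bookings for the first $\tau$ days. So the block earns at most $\tau C+TV_T$ in expectation.

Finally, (1) is the reformulation in Section 4.1 of Feldman et al. (2014), multiplied by $\lambda$. □

### A.2 Proof of Lemma 6

We reduce from the problem of finding a clique of size $k$ in a graph on $\{1,\dots,N\}$, where $3\le k\le N$. The first step follows the idea of Codenotti et al. (1998).

*Step 1: cliques as sets with prescribed differences.* Let $\omega=3N^2+1$ and $p_i=i+\omega i^2+\omega^2i^3$. A sum of three of these numbers determines the first three power sums of the indices, and hence the multiset of indices. Take the smallest prime $P>3p_N$, and let $E\subseteq\mathbb Z_P$ consist of the numbers $\pm(p_i-p_j)$ over all edges $\{i,j\}$. We claim that the graph has a $k$-clique if and only if $\mathbb Z_P$ has $k$ elements whose pairwise differences lie in $E$.

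A clique gives such elements directly. Conversely, translate the elements so that one of them is zero. Write each of the others as $p_i-p_j$ for an ordered edge $(i,j)$. For two of them, $(i,j)$ and $(i',j')$, the difference equals $p_l-p_{l'}$ for an edge $\{l,l'\}$. So $\{i,j',l'\}=\{j,i',l\}$ as multisets. This forces either $i=i'$ with $\{j,j'\}$ an edge, or $j=j'$ with $\{i,i'\}$ an edge.

Distinct ordered pairs that pairwise agree in a coordinate must all agree in the same coordinate. The common index and the $k-1$ other indices therefore form a clique.

*Step 2: prescribed differences as packings.* Let $Q$ be the smallest prime above $42P^3$. We build $B$ row by row in $\mathbb Z_P\times\mathbb Z_Q\cong\mathbb Z_L$, where $L=PQ$ and the rows are indexed by $\mathbb Z_Q$. Mark the $2P$ rows $i+5Pi^2$ for $i=1,\dots,2P$. The sum of two marked rows modulo $Q$ determines the unordered pair.

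Assign two marked rows to each $z\in\mathbb Z_P$. In these two rows, $B$ contains $\{z\}$ if $z\in E$, and $\{0,z\}$ otherwise. In every unmarked row, $B$ contains $\{0\}$.

The differences within rows are exactly the pairs $(z,0)$ with $z\notin E$. Now take $(z,e)$ with $e\ne0$, and let $y$ and $y'$ be the rows assigned to $z$. The rows $y-e$ and $y'-e$ cannot both be marked, because $y+(y'-e)=y'+(y-e)$. So one of them contains $0$, and $(z,e)\in B-B$.

Thus $B-B$ is the complement of $E\times\{0\}$. Two translates of $B$ are disjoint exactly when their shifts differ by an element of $E\times\{0\}$. By Step 1, a packing exists if and only if a $k$-clique exists. Finally, $2\le k|B|\le(P-1)(Q+2P)<L$, and $L$ is polynomial in $N$. □

### A.3 Proof of Lemma 11

By convexity and Lemma 1, the second property holds if offering any single lag from each group gives rate at least $(1-\delta)\lambda_k$ in each group $k$. Let $\bar\lambda=\sum_k\lambda_k$.

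For the Markov chain model, set $\lambda=\bar\lambda$. With probability $\lambda_k/\bar\lambda$, a patient visits the lags of group $k$ in increasing order and then leaves. The rate in group $k$ is $\lambda_k$ whenever one of its lags is offered.

For the mixed logit model, set $\lambda=\bar\lambda$. Segment $k$ has share $\lambda_k/\bar\lambda$, weight $1/\delta$ on the lags of group $k$, and weight zero elsewhere. Its rate lies in $[\lambda_k/(1+\delta),\lambda_k]$ whenever one of its lags is offered.

For the nested logit model, use the groups as nests and give all other lags zero weight. Let $\epsilon=\delta/2$. Choose $\eta$ as the reciprocal of an integer of order $\log\tau$ such that $(\tau+1)^\eta\le1+\epsilon$. Give each lag in group $k$ the weight $(\epsilon\lambda_k/\bar\lambda)^{1/\eta}$, and set $\lambda=\bar\lambda/(\epsilon(1+\epsilon))$.

Since $V_k(S)^\eta\le(1+\epsilon)\,\epsilon\lambda_k/\bar\lambda$, the rate in group $k$ never exceeds $\lambda_k$. If one lag from each group is offered, then this rate is $\lambda_k/(1+\epsilon)^2\ge(1-\delta)\lambda_k$. □

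### A.4 Proof of Proposition 13

Take one of our hard instances, with arrival rate $\lambda$, rate set $\mathcal X$ and value $V^*$. Form a new instance with arrival rate $\lambda/\varrho$, in which each booking survives the day on which it is made with probability $\varrho$ and is never canceled later. Let $V'$ be its optimal value when the offer can change after every request. By Poisson thinning, any daily policy for the original instance earns the same profit in the new one. So $V'\ge V^*$.

Conversely, take any policy for the new instance. On a given day, let $S_s$ be its offer at time $s\in[0,1]$, and let $N'_j$ be its number of bookings at lag $j$. Define
$$x_j=\lambda\int_0^1P_j(S_s)\,ds.$$
Then $x\in\mathcal X$. The compensator of $N'_j$ is $x_j/\varrho$, so $\mathbb E|\varrho N'_j-x_j|\le\sqrt{\varrho\lambda}$.

Given the requests and bookings of the day, the numbers of surviving bookings are independent $\mathsf{Bin}(N'_j,\varrho)$ variables. They can be coupled with independent $\mathsf{Pois}(x_j)$ variables so that the conditional expected absolute difference at lag $j$ is at most $\varrho^2N'_j+|\varrho N'_j-x_j|$.

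A daily policy for the original instance can imitate the given policy as follows. Each morning, it privately simulates the requests and bookings of that day in the new instance, and it uses the resulting vector $x$. After observing its own Poisson bookings, it generates the simulated survivors through the coupling. The simulation then has the correct law.

Expected profit changes by at most $\theta$ per surviving booking. Therefore
$$V'\le V^*+\theta(\tau+1)\big(\varrho\lambda+\sqrt{\varrho\lambda}\big).$$
Taking $1/\varrho=\lceil4\theta^2(\tau+1)^2\lambda\rceil$ gives $V^*\le V'\le V^*+1$. The separations in Sections 5.3 and 6.3 absorb this difference, after increasing $C_0$ if necessary. □
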